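\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\intC}{\operatorname{int}(C)}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title{\Large\bf A short convergence analysis of the extragradient method for vector quasi-equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mohebbi's strong convergence theorem for an extragradient method with linesearch for vector quasi-equilibrium problems in reflexive Banach spaces. The bifunction need not be monotone or weakly continuous. One elementary bound on the distance to the ordering cone controls both the vector subproblem and the linesearch, so the proof needs no scalarization theorem and no subdifferential calculus. We also show by an example that the iterates, as originally defined, can leave the domain of the constraint mapping. Our proof covers every well defined run of the original method, as well as the two natural corrections of its definition.
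\end{abstract}

\medskip

{\bf AMS Classification Number:} 90C25, 90C29, 90C33.

\section{Introduction}\label{s1}

Consider a nonempty closed convex subset $K$ of a real reflexive Banach space $E$, and a real Banach space $Y\ne\{0\}$ ordered by a closed convex pointed cone $C$ with $\intC\neq\emptyset$. Let $f:E\times E\to Y$ be a bifunction, and let $T$ be a multivalued mapping whose values are subsets of $K$. Write $\Fix(T)=\{x: x\in T(x)\}$. The {\it vector quasi-equilibrium problem} asks for a point of
$$
S(f,T)=\Big\{x\in\Fix(T): f(x,y)\notin-\intC\ \ \forall y\in T(x)\Big\}.
$$
Associated with it is the dual, or Minty, set
$$
DS(f,T)=\Big\{x\in\Fix(T): f(y,x)\in -C\ \ \forall y\in K\Big\}.
$$
The choice $T\equiv K$ gives vector equilibrium problems. The choice $Y=\re$, $C=\re_+$ gives scalar quasi-equilibrium problems, among them quasi-variational inequalities.

The extragradient method is due to Korpelevich \cite{Kor}, who treated monotone Lipschitz variational inequalities. A linesearch removes the Lipschitz condition \cite{IS}. If all earlier cuts are kept, monotonicity can be replaced by solvability of the dual problem \cite{YH}. Nonmonotone scalar quasi-equilibrium problems were treated in finite dimension in \cite{VSNV}; see also \cite{DM} for quasi-equilibrium problems in Banach spaces, and \cite{DTTC} for recent work on nonmonotone scalar equilibrium problems in Hilbert spaces. Iusem and Mohebbi \cite{IM} adapted the method to vector valued bifunctions.

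Mohebbi \cite{M} combined these ideas with a projection step of Haugazeau type (see \cite{BC}) in an algorithm called SEML. His main result \cite[Theorem 3.1]{M} has two parts: the iterates are well defined and bounded when $DS(f,T)\neq\emptyset$, and bounded iterates converge strongly to a point of $S(f,T)$. His proof, which is the only one we know, passes through thirteen intermediate results. We simplify it in three respects.

\begin{itemize}
\item[i)] In \cite{M}, a scalarization theorem from \cite{BIS} attaches a multiplier in $Y^*$ to each subproblem. The analysis then uses the subdifferential sum rule, normal cones, bounds on subgradients and a nonzero weak limit of the multipliers. We use none of these. The only linear functional on $Y$ in our proof is a fixed one, which shows that the subproblem is solvable.
\item[ii)] The boundedness of the subproblem solutions, the finiteness of the linesearch, the case of vanishing stepsizes and the case of stepsizes bounded below have four separate arguments in \cite{M}. Here they all come from Lemma \ref{cone}, whose proof takes two sentences.
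\item[iii)] In \cite{M}, one shows that $\Fix(T)$ is closed and convex, identifies each weak cluster point with a projection, obtains weak convergence, and then upgrades it. We insert one weak cluster point into the inequality defining a half-space of the algorithm, and obtain strong convergence of the whole sequence at once.
\end{itemize}

Several ingredients are known. Lemma \ref{cone} is a form of the Lipschitz property of the Gerstewitz functional, for which see \cite{GW}. Lemma \ref{bif}(ii) is a vector form of the auxiliary problem principle \cite{Mas}. Lemma \ref{inv} and Proposition \ref{strong} condense the usual reasoning for Haugazeau's method \cite{BC,SS}; in particular we keep the induction and the asymptotic regularity argument of \cite[Lemmas 3.7--3.9]{M}. Examining the last rejected stepsize is the standard device for Armijo searches. We prove all that we need, apart from textbook functional analysis.

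One clause of the original statement needs a correction. In \cite{M} the mapping $T$ is defined only on $K$, but the iterates can leave $K$, even when $DS(f,T)\ne\emptyset$. One must therefore either project within $K$ or have $T$ defined on all of $E$. We treat both options together, and Remark \ref{compare} explains why all the other assertions of the original theorem follow exactly as stated.

Section \ref{s2} contains the assumptions and some elementary facts. Section \ref{s3} states the algorithm and the theorem, and gives the proof. Section \ref{s4} contains the example just mentioned and two by-products of the proof.

\section{Preliminaries}\label{s2}

We write $\langle x,u\rangle$ for the value of a functional $u$ at $x$, $d(x,A)$ for the norm distance from $x$ to a set $A$, and $\rightharpoonup$ for weak convergence. In $Y$, $a\preceq b$ means $b-a\in C$. Recall that $C+\intC\subset\intC$, that $\intC$ is invariant under positive scaling, and that $0\notin\intC$ because $C$ is pointed.

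Let $g:E\to\re$ be strictly convex, lower semicontinuous and G\^ateaux differentiable. Its Bregman distance is
$$
D(y,x)=g(y)-g(x)-\langle y-x,g'(x)\rangle\ge0 .
$$
Expanding the definition gives
\begin{equation}\label{three}
D(p,b)+D(b,a)-D(p,a)=\langle p-b,g'(a)-g'(b)\rangle .
\end{equation}
Throughout the paper, $g$ satisfies the following conditions from \cite{M}.
\begin{itemize}
\item[H1:] For each $p\in E$, the function $D(p,\cdot)$ has bounded sublevel sets.
\item[H2:] $\inf\{D(y,x):x\in B,\ \|y-x\|=t\}>0$ for each bounded $B\subset E$ and each $t>0$.
\item[H3:] On each bounded set, $g'$ is uniformly continuous.
\item[H4:] $g(x)-\rho\|x-z\|\to\infty$ as $\|x\|\to\infty$, for each $z\in E$ and $\rho>0$.
\end{itemize}
A map which is uniformly continuous on a ball is bounded there, since every point is reached from the center in a fixed number of short steps. Thus $g'$ is bounded, and $g$ is Lipschitz, on bounded sets. Hence $D$ is continuous and is bounded on bounded sets. The convex function $D(\cdot,x)$ is then weakly lower semicontinuous. The next facts are standard (see \cite{BI}).

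\begin{proposition}\label{breg}
i) If $\{b^k\}$ is bounded and $D(a^k,b^k)\to0$, then $\|a^k-b^k\|\to0$.\\
ii) $D(y,x)/(1+\|y-x\|)\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ in bounded sets.\\
iii) On a nonempty closed convex set $A\subset E$, the function $D(\cdot,a)$ has a unique minimizer $b=\Pi_A(a)$, and
\begin{equation}\label{proj}
D(p,b)\le D(p,a)-D(b,a)\qquad\forall p\in A.
\end{equation}
\end{proposition}

\begin{proof}
i) The function $D(\cdot,b)$ is convex, nonnegative and zero at $b$, so it is nondecreasing along rays from $b$. Hence the lower bound in H2 also holds for $\|y-x\|\ge t$.

ii) By H4, $g(y)/\|y\|\to\infty$. For $x$ in a bounded set, $D(y,x)\ge g(y)-\kappa(1+\|y\|)$ with a constant $\kappa$.

iii) The function $D(\cdot,a)$ is continuous, strictly convex and coercive, and $E$ is reflexive, so $b$ exists and is unique. The derivative of $D(\cdot,a)$ at $b$ in the direction $p-b$ is nonnegative. This says that the right side of \eqref{three} is nonpositive.
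\end{proof}

The following lemma is our substitute for optimality conditions.

\begin{lemma}\label{cone}
For each compact set $Q\subset\intC$ there is $\lambda>0$ such that, for all $h\in Q$, $a\in Y$ and $t\ge0$,
\begin{equation}\label{key}
a+th\notin\intC\quad\Longrightarrow\quad t\le\lambda\, d(a,C).
\end{equation}
\end{lemma}

\begin{proof}
By compactness, choose $\lambda>0$ so that $h+u\in\intC$ whenever $h\in Q$ and $\|u\|<1/\lambda$. If $t>\lambda\|a-b\|$ for some $b\in C$, then $a+th=b+t\big(h+(a-b)/t\big)\in\intC$.
\end{proof}

We turn to $f$ and $T$. Let the domain of $T$ be a closed convex set $X$ with $K\subset X\subset E$. We assume the following conditions, which for $X=K$ are those of \cite{M}.
\begin{itemize}
\item[B1:] $f$ vanishes on the diagonal of $E\times E$.
\item[B2:] On each bounded subset of $E\times E$, $f$ is uniformly continuous.
\item[B3:] $f(x,ty+(1-t)z)\preceq tf(x,y)+(1-t)f(x,z)$ for all $x,y,z\in E$ and $t\in[0,1]$.
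\item[B4:] For each $v\in X$, $T(v)$ is a nonempty closed convex subset of $K$. Moreover, $T$ is
\begin{itemize}
\item {\it quasi $D$-nonexpansive}: $\Fix(T)\ne\emptyset$, and $D(p,\Pi_{T(v)}(v))\le D(p,v)$ for all $p\in\Fix(T)$ and $v\in X$;
\item {\it demiclosed}: if $u^k\rightharpoonup u$ in $X$ and $d(u^k,T(u^k))\to0$, then $u\in\Fix(T)$;
\item {\it lower semicontinuous}: if $u^k\to u$ in $X$ and $y\in T(u)$, then there are $\xi^k\in T(u^k)$ with $\xi^k\to y$.
\end{itemize}
\end{itemize}
Put $\mu(x)=\sup\{\|f(x,u)\|:\|u-x\|\le1\}$. By B2, $\mu$ is bounded on bounded sets.

\begin{lemma}\label{bif}
i) $d(f(x,y),C)\le\mu(x)(1+\|y-x\|)$ for all $x,y\in E$.\\
ii) Let $x\in\Fix(T)$ and $h\in Y$. If $f(x,y)+D(y,x)h\notin-\intC$ for all $y\in T(x)$, then $x\in S(f,T)$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$ put $y_t=x+t(y-x)$. By B1 and B3, $f(x,y_t)\preceq tf(x,y)$.

i) Take $t=(1+\|y-x\|)^{-1}$. Then $f(x,y)-t^{-1}f(x,y_t)\in C$ and $\|f(x,y_t)\|\le\mu(x)$.

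ii) Suppose that $y\in T(x)$ and $f(x,y)\in-\intC$. By the definition of $g'(x)$, we have $t^{-1}D(y_t,x)\to0$ as $t\downarrow0$. So, for small $t$,
$$
f(x,y_t)+D(y_t,x)h\ \preceq\ t\big(f(x,y)+t^{-1}D(y_t,x)h\big)\in-\intC .
$$
The left side then lies in $-\intC$ too. Since $y_t\in T(x)$, this contradicts the hypothesis.
\end{proof}

\section{The extragradient method and its strong convergence}\label{s3}

We first recall Algorithm SEML of \cite{M}. The only change is the presence of $X$ in \eqref{vk}.

\bigskip

\noindent{\bf 1. Initialization}: Choose $v^0\in K$, numbers $\delta,\theta\in(0,1)$, and sequences $\{\beta_k\}\subset[\hat\beta,\tilde\beta]\subset(0,\infty)$, $\{\gamma_k\}\subset[\varepsilon,1]\subset(0,1]$ and $\{e^k\}\subset\intC$ with $e^k\to\bar e\in\intC$. Put $K_{-1}=K$.

\medskip

\noindent{\bf 2. Iterative step}: Let $x^k=\Pi_{T(v^k)}(v^k)$. Let $z^k\in T(v^k)$ be any weakly efficient point on $T(v^k)$ of
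$$
\Phi_k(y)=\beta_kf(x^k,y)+\big(g(y)-\langle y,g'(x^k)\rangle\big)e^k .
$$
This means that $\Phi_k(y)-\Phi_k(z^k)\notin-\intC$ for all $y\in T(v^k)$. The algorithm stops when $z^k=v^k$. If it does not stop, write $y^k(t)=x^k+t(z^k-x^k)$, and let $\alpha_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ such that
\begin{equation}\label{search}
\beta_kf(y^k(t),z^k)-\beta_kf(y^k(t),x^k)+\delta D(z^k,x^k)e^k\notin\intC .
\end{equation}
Set $y^k=y^k(\alpha_k)$ and
$$
H_k=\{y\in E:f(y^k,y)\in-C\},\qquad K_k=K_{k-1}\cap H_k,\qquad w^k=\Pi_{K_k}(x^k).
$$
The next iterate is
\begin{equation}\label{vk}
v^{k+1}=\Pi_{X\cap L_k\cap M_k\cap N_k}(v^0),
\end{equation}
where
\begin{align*}
L_k&=\{p\in E:\langle p-x^k,g'(x^k)-g'(w^k)\rangle\le-\gamma_kD(x^k,w^k)\},\\
M_k&=\{p\in E:\langle p-v^k,g'(v^k)-g'(x^k)\rangle\le-\gamma_kD(v^k,x^k)\},\\
N_k&=\{p\in E:\langle p-v^k,g'(v^0)-g'(v^k)\rangle\le0\}.
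\end{align*}

\medskip

All these sets are closed and convex; for $H_k$ this follows from B2 and B3.

\begin{theorem}\label{main}
Assume H1--H4 and B1--B4.\\
i) When $DS(f,T)\ne\emptyset$, every step of the algorithm can be carried out, and $\{v^k\}$, $\{x^k\}$, $\{w^k\}$ are bounded.\\
ii) Whenever $\{v^k\}$, $\{x^k\}$, $\{w^k\}$ are well defined and bounded, either the algorithm stops at a point $v^k=x^k\in S(f,T)$, or the three sequences converge strongly to the same point of $S(f,T)$. In particular $S(f,T)\ne\emptyset$.
\end{theorem}

Part (ii) does not assume that $DS(f,T)\neq\emptyset$.

\begin{remark}\label{compare}
In \cite{M}, $T$ is defined on $K$ and $v^{k+1}=\Pi_{L_k\cap M_k\cap N_k}(v^0)$. This recursion can continue only if $v^{k+1}\in K$, and in that case $v^{k+1}$ is also the projection of $v^0$ onto $K\cap L_k\cap M_k\cap N_k$. So every well defined run of the original algorithm is a run of the one above with $X=K$. Theorem \ref{main} therefore gives part (ii) of \cite[Theorem 3.1]{M}, and the boundedness in its part (i), without any change.

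The remaining assertion, that the original recursion is well defined, is false as printed (Example \ref{leave}). Theorem \ref{main} proves it in both corrected forms: $X=K$ keeps the original hypotheses, and $X=E$ keeps the original recursion.
\end{remark}

The theorem is proved at the end of this section, after three auxiliary results. Put
$$
h^k=e^k/\beta_k,\qquad \Delta_k=D(z^k,x^k),\qquad G_k(y)=f(x^k,y)+D(y,x^k)h^k .
$$
All $h^k$ lie in the compact set $Q=[1/\tilde\beta,1/\hat\beta]\cdot\{\bar e,e^0,e^1,\dots\}\subset\intC$. Fix the constant $\lambda$ given by Lemma \ref{cone} for this $Q$. Since $\Phi_k-\beta_kG_k$ is constant, weak efficiency of $z^k$ means that
\begin{equation}\label{eff}
G_k(y)-G_k(z^k)\notin-\intC\qquad\forall y\in T(v^k).
\end{equation}
Similarly, \eqref{search} means that $R_k(t)\notin\intC$, where
$$
R_k(t)=f(y^k(t),z^k)-f(y^k(t),x^k)+\delta\Delta_kh^k .
$$
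We call $t$ {\it rejected} if $R_k(t)\in\intC$.

\begin{proposition}\label{step}
If $v^k\in X$, then $x^k$ and $z^k$ exist. For every choice of $z^k$ the linesearch is finite, and
\begin{align}
\Delta_k&\le\lambda\mu(x^k)\big(1+\|z^k-x^k\|\big),\label{size}\\
(1-\delta)\Delta_k&\le\lambda\big\|f(x^k,z^k)-f(y^k(t),z^k)+f(y^k(t),x^k)\big\|\quad\text{if $t$ is rejected},\label{rej}\\
\delta\alpha_k\Delta_k&\le\lambda\big\|f(y^k,x^k)-f(y^k,w)\big\|\quad\text{if $w\in H_k$}.\label{acc}
\end{align}
\end{proposition}

\begin{proof}
The point $x^k$ exists by Proposition \ref{breg}(iii). Separating $0$ from $\intC$ gives $c\in Y^*$ of norm one which is positive on $\intC$, hence nonnegative on $C$. Thus $\langle a,c\rangle\ge-d(a,C)$ for all $a\in Y$. By Lemma \ref{bif}(i) and Proposition \ref{breg}(ii), the continuous convex function $\langle G_k(\cdot),c\rangle$ is coercive. It therefore has a minimizer on $T(v^k)$, and this minimizer satisfies \eqref{eff}.

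Now let $z^k\in T(v^k)$ be any point satisfying \eqref{eff}. Since $G_k(x^k)=0$, the choice $y=x^k$ gives
\begin{equation}\label{base}
f(x^k,z^k)+\Delta_kh^k\notin\intC .
\end{equation}
So \eqref{size} follows from \eqref{key} and Lemma \ref{bif}(i).

Next write the vector in \eqref{base} as $a+(1-\delta)\Delta_kh^k$, where $a=f(x^k,z^k)+\delta\Delta_kh^k$. If $t$ is rejected, then $d(a,C)\le\|a-R_k(t)\|$, and \eqref{key} gives \eqref{rej}. By B1 and B2, the right side of \eqref{rej} tends to $0$ with $t$, so the linesearch is finite when $\Delta_k>0$. When $\Delta_k=0$ we have $z^k=x^k$ and $R_k(1)=0$, so $\alpha_k=1$.

Finally write $\alpha_kR_k(\alpha_k)\notin\intC$ as $a'+\delta\alpha_k\Delta_kh^k\notin\intC$, where $a'=\alpha_k\big(f(y^k,z^k)-f(y^k,x^k)\big)$. By B3 and B1,
$$
a'+f(y^k,x^k)=\alpha_kf(y^k,z^k)+(1-\alpha_k)f(y^k,x^k)\succeq f(y^k,y^k)=0 .
$$
Hence $a'+f(y^k,x^k)-f(y^k,w)\in C$ for $w\in H_k$, and \eqref{key} gives \eqref{acc}.
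\end{proof}

The next two results concern only the projections. By \eqref{three},
\begin{equation}\label{Nk}
N_k=\big\{p\in E:D(p,v^k)\le D(p,v^0)-D(v^k,v^0)\big\}.
\end{equation}

\begin{lemma}\label{inv}
Suppose that the algorithm has been carried out up to $w^k$, and let $p\in K_k\cap\Fix(T)$. Then $p\in X\cap L_k\cap M_k\cap N_k$ and
\begin{equation}\label{chain}
D(p,w^k)\le D(p,x^k)\le D(p,v^k)\le D(p,v^0)-D(v^k,v^0).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{proj} and the second from B4. By \eqref{three}, $D(p,b)\le D(p,a)$ is equivalent to $\langle p-a,g'(a)-g'(b)\rangle\le-D(a,b)$. As $\gamma_k\le1$ and $K\subset X$, we get $p\in X\cap L_k\cap M_k$.

The third inequality says that $p\in N_k$, and is trivial for $k=0$. For $k\ge1$ we have $p\in K_{k-1}$. By induction, $p$ lies in the set onto which $v^0$ was projected to obtain $v^k$, so \eqref{proj} gives the third inequality.
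\end{proof}

\begin{proposition}\label{strong}
If $\{v^k\}$, $\{x^k\}$, $\{w^k\}$ are infinite bounded sequences, then they converge strongly to a common point $\bar x$ of $F=\Fix(T)\cap\bigcap_kK_k$.
\end{proposition}

\begin{proof}
Put $r_k=D(v^k,v^0)$. Since $v^{k+1}\in N_k$, \eqref{Nk} gives $0\le D(v^{k+1},v^k)\le r_{k+1}-r_k$. So the bounded sequence $\{r_k\}$ has a limit $r$, and $\|v^{k+1}-v^k\|\to0$ by Proposition \ref{breg}(i). Since $v^{k+1}\in M_k\cap L_k$ and $g'$ is bounded on bounded sets, there is a constant $\kappa$ with
$$
\varepsilon D(v^k,x^k)\le\kappa\|v^{k+1}-v^k\|,\qquad \varepsilon D(x^k,w^k)\le\kappa\|v^{k+1}-x^k\| .
$$
By Proposition \ref{breg}(i), the first bound gives $\|v^k-x^k\|\to0$, and then the second gives $\|x^k-w^k\|\to0$.

By reflexivity, a subsequence of $\{v^k\}$ converges weakly to some $\bar x\in X$. The corresponding subsequence of $\{w^k\}$ has the same weak limit. Since $d(v^k,T(v^k))\le\|v^k-x^k\|\to0$, demiclosedness gives $\bar x\in\Fix(T)$. Each $K_m$ is weakly closed and contains $w^k$ for $k\ge m$, so $\bar x\in F$. Moreover $D(\bar x,v^0)\le r$ by weak lower semicontinuity. Now \eqref{chain} with $p=\bar x$ yields, for every $k$,
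$$
D(\bar x,v^k)\le r-r_k .
$$
Hence $v^k\to\bar x$ by Proposition \ref{breg}(i), and the other two sequences follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
i) Fix $p\in DS(f,T)$. Suppose that $v^k\in X$ has been constructed and that $p\in K_{k-1}$, as is the case for $k=0$. Proposition \ref{step} provides $x^k$, $z^k$ and, unless the algorithm stops, $y^k$. Since $y^k\in T(v^k)\subset K$, we have $f(y^k,p)\in-C$. Thus $p\in K_k$, and $w^k$ exists. By Lemma \ref{inv} the set in \eqref{vk} contains $p$, so $v^{k+1}\in X$ exists. This completes the induction. Boundedness follows from \eqref{chain} and H1.

ii) If the algorithm stops at step $k$, then $v^k=z^k\in T(v^k)$. Hence $x^k=v^k$ and $G_k(z^k)=0$, so $v^k\in S(f,T)$ by \eqref{eff} and Lemma \ref{bif}(ii).

Otherwise, let $\bar x\in\Fix(T)$ be the limit given by Proposition \ref{strong}. By \eqref{size} and Proposition \ref{breg}(ii), $\{z^k\}$ is bounded. So the points $w^k$ and $y^k(t)$, for all $k$ and $t\in[0,1]$, lie in one ball, where B2 applies. Taking $w=w^k$ in \eqref{acc} gives $\alpha_k\Delta_k\to0$.

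Suppose that $\Delta_k\ge\eta>0$ along a subsequence. Along it $\alpha_k\to0$, so eventually $t_k=\alpha_k/\theta\le1$ is rejected, and $\|y^k(t_k)-x^k\|\to0$. Then \eqref{rej}, B1 and B2 force $\Delta_k\to0$ along this subsequence, a contradiction. Therefore $\Delta_k\to0$, and $z^k\to\bar x$ by Proposition \ref{breg}(i). In particular $G_k(z^k)\to0$.

Let $h\in Q$ be a cluster point of $\{h^k\}$. Given $y\in T(\bar x)$, use B4 to choose $\xi^k\in T(v^k)$ with $\xi^k\to y$. By \eqref{eff}, the vectors $G_k(\xi^k)-G_k(z^k)$ lie in the closed set $Y\setminus(-\intC)$. Passing to the limit along a subsequence on which $h^k\to h$, we obtain
$$
f(\bar x,y)+D(y,\bar x)h\notin-\intC .
$$
By Lemma \ref{bif}(ii), $\bar x\in S(f,T)$.
\end{proof}

\section{An example and final remarks}\label{s4}

We first show that $X$ cannot be omitted from \eqref{vk} when $T$ is defined only on $K$.

\begin{example}\label{leave}
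Let $E=\re^2$ with the Euclidean norm, and take $g=\frac12\|\cdot\|^2$, $Y=\re$, $C=\re_+$, $f\equiv0$ and $\gamma_k\equiv1$. Let $K$ be the triangle with vertices $(0,0)$, $(4,0)$, $(0,2)$, and define
$$
T(a,b)=\big\{(0,\min\{a,4-a\})\big\}\subset K,\qquad (a,b)\in K .
$$
This mapping is single valued and continuous, it does not increase the norm, and its only fixed point is the origin. So H1--H4 and B1--B4 hold with $X=K$, and $DS(f,T)=\{(0,0)\}$. At every step $z^k=w^k=x^k$ and $L_k=E$.

Start from $v^0=(4,0)$. Then $x^0=(0,0)$, $M_0=\{a\le2\}$ and $N_0=E$, so $v^1=(2,0)$. Next $x^1=(0,2)$, $M_1=\{a\le b\}$ and $N_1=\{a\le2\}$. The projection of $v^0$ onto $L_1\cap M_1\cap N_1$ is $(2,2)\notin K$, where $T$ is undefined. Formula \eqref{vk} with $X=K$ gives $v^2=(4/3,4/3)$ instead.
\end{example}

\begin{remark}
The proof also identifies the limit. Letting $k\to\infty$ in \eqref{chain} gives $D(p,\bar x)+D(\bar x,v^0)\le D(p,v^0)$ for all $p\in F$. Hence $\bar x$ is the unique minimizer of $D(\cdot,v^0)$ on $F$, as in \cite[Proposition 3.12]{M}.
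\end{remark}

\begin{remark}
We used H3 only to know that $g'$ is bounded on bounded sets and that $D$ is continuous. The first property implies the second, because the G\^ateaux derivative of a continuous convex function is norm-to-weak$^*$ continuous \cite[Chapter 2]{Ph}. So Theorem \ref{main} remains true when H3 is weakened to boundedness of $g'$ on bounded sets.
\end{remark}

\end{document}
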